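# A Sharp Threshold at π/4 for Multiplicative LDS Stacks on ReLU RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack of $T$ corrected linear dynamical systems (LDS) reproduces $T$ steps of a nonlinear RNN [Kaul, 2020]. We determine how much of this depth is needed, in the worst case, for ReLU RNNs whose recurrent matrix has spectral norm $a<1$. The stack uses the RNN's own weights. With additive corrections, the depth is independent of $T$ when $a<1/2$, and can be linear in $T$ when $a>1/2$. With multiplicative corrections, which for ReLU coincide with the parallel Newton method, the threshold is $\pi/4$. Below it, we find the exact exponential rate of convergence. Above it, we find the exact fraction of the $T$ layers that may be required, and this fraction always exceeds one half. The hard RNNs are contractive, have bounded inputs, and do not grow with $T$. The linear lower bound also holds for tanh and the inverse square root activation. As a consequence of the same analysis, we obtain the sharp spectral-norm threshold, $0.485\ldots$, for global convergence of Newton's method on absolute value equations.

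## 1 Introduction

An LDS can be run in $O(\log T)$ parallel time. Kaul [2020] uses this to run nonlinear RNNs, by stacking LDS so that each corrects the one below. The resulting speedup depends on the depth of the stack. His Proposition 5 shows that depth $T$ suffices, and he leaves guarantees at low depth as an open problem. He also compares two kinds of correction, additive and multiplicative, and suggests that the latter approximates better. Parallel Newton methods [Danieli et al., 2023, Lim et al., 2024] are stacks of the same kind, with the same depth-$T$ guarantee [Gonzalez et al., 2024].

Contractive RNNs look like the easy case. They forget their past geometrically, and every LDS in their stack is stable. We show that this is not enough: errors can grow as they travel forward in time and upward through the layers together. For ReLU, we compute exactly when this happens and how much it costs.

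Both answers come from one elliptic integral:

$$K(\theta)=\frac1{2\pi}\int_0^{2\pi}\left|1-\theta e^{\mathrm i\omega}\right|d\omega,\qquad K(1)=\frac4\pi .$$

For $0<a<\pi/4$, let $\theta(a)>1$ solve $aK(\theta)=1$. For $\pi/4<a<1$, let

$$c(a)=\min_{\theta>1}\frac{\ln (aK(\theta))}{\ln\theta}\in\left(\tfrac12,1\right).$$

The table gives the worst case over ReLU RNNs of any state size, with bounded inputs and $\|A\|\le a<1$.

| Correction | Threshold | Error factor per layer, below the threshold | Depth for small constant error, above the threshold |
|---|---|---|---|
| Additive | $1/2$ | $a/(1-a)$ | $\Theta(T)$ |
| Multiplicative (Newton) | $\pi/4$ | $1/\theta(a)$ | $c(a)\,T$ |

The last two entries of the second row are suprema, approached by fixed RNNs. For example, $1/\theta(0.5)\approx0.54$, $c(0.8)\approx0.70$, and $c(0.9)\approx0.93$. At norm $0.9$, therefore, only about 7% of the $T$ layers can be saved in the worst case.

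**Summary of Main Ideas**. The usual analysis bounds the error of each layer by that of the previous layer. For these activations, it stops at $1/2$. We instead fix a neuron and a time, and consider its values in all layers at once. We call this sequence a *column*. There is an energy on columns whose square root grows by a factor of at most $K$ under a corrected ReLU step, and by at most $a$ under the recurrent matrix. This yields the upper bound.

For the lower bound, we arrange that each neuron makes a large error in just one layer. An orthogonal matrix combines these errors into larger ones at the next time step. We take it to be the polar factor of a weighted difference matrix. A maximum principle then shows that the neurons switch on in exactly the intended layers.

**Outline**. Section 2 puts the stacks in a common form and treats additive corrections. Sections 3 and 4 give the upper and lower bounds for multiplicative corrections. Section 5 applies the analysis to equilibrium equations. Proofs are in the appendix.

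## 2 Stacks of Corrected LDS

Norms are Euclidean for vectors and spectral for matrices. Kaul considers the RNNs $h_{t+1}=\rho(Ah_t+Bx_t)$ and $h_{t+1}=\rho(Ah_t)+Bx_t$, where $\rho$ acts entrywise. In both, the argument $u_t\in\mathbb R^n$ of $\rho$ obeys

$$u_{t+1}=A\rho(u_t)+b_t,\tag{1}$$

with $b_t=Bx_{t+1}$ and $b_t=ABx_t$, respectively. Our examples have invertible $A$, so they can be realized in either form with $B=I$.

A *slope rule* $g:\mathbb R\to\mathbb R$ defines a linearization of $\rho$ at $v$, and hence a stack. For $i\ge1$,

$$F(u,v)=\rho(v)+g(v)(u-v),\qquad u^{(i)}_{t+1}=A\,F\big(u^{(i)}_t,u^{(i-1)}_t\big)+b_t,\qquad u^{(i)}_0=u_0.\tag{2}$$

Here $F$ acts entrywise, and we call its value the *output* of layer $i$. Given layer $i-1$, layer $i$ is a possibly time-varying LDS. Layer $0$ is an initial guess. By induction, $u_t^{(i)}=u_t$ whenever $i>t$. There are four standard rules.

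- **Additive:** $g=1$. With the guess $u^{(0)}_t=0$, this is Kaul's Equation (6).
- **Multiplicative:** $g(v)=\rho(v)/v$, where $\rho(0)=0$. With the guess $u^{(0)}_t=u_0$, this is Kaul's Definition 2, which discretizes the scheme of Tomás-Rodríguez and Banks [2010].
- **Newton:** $g=\rho'$.
- **Jacobi:** $g=0$.

Kaul states the multiplicative rule for $C^1$ activations, but the formula also makes sense for ReLU. It gives $F(u,v)=\mathbf 1[v>0]\,u$, as does Newton's rule. We call this the *ReLU stack*.

The error at depth $\Delta$ is

$$\mathrm{err}_T(\Delta)=\max_{t\le T}\big\|u_t^{(\Delta)}-u_t\big\|.$$

If $\rho$ is 1-Lipschitz, $\|A\|<1$, and the inputs and guess are bounded, then $\mathrm{err}_T(0)$ is bounded independently of $T$.

**Proposition 1.** *Let $\rho$ be nondecreasing and 1-Lipschitz, let $0\le g\le1$, and let $\|A\|\le a<1$. Then*

$$\mathrm{err}_T(\Delta)\le\left(\frac a{1-a}\right)^{\Delta}\mathrm{err}_T(0).$$

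*For additive corrections, a one-neuron ReLU RNN with constant input attains this rate, as $T\to\infty$, when $a<1/2$. When $a>1/2$, it has constant error up to depth $\Omega(T)$.*

**Related Work**. The inequality is the standard layer-by-layer estimate. Gonzalez et al. [2026] express Newton, Picard and Jacobi iterations as LDS, and compare their rates through the accuracy of the slope and the stability of each layer; see also Gonzalez [2026]. Chiang [2026] proves exactness after $\lceil T/\tau\rceil$ iterations when the nonlinear feedback has delay $\tau$.

## 3 Low Depth Suffices Below π/4

**Proposition 2.** *Consider the ReLU stack, or Newton's rule for a differentiable convex $\rho$ with $0\le\rho'\le1$. Let $\|A\|\le a$. For all inputs, all guesses and all $\theta>1$, with $K=K(\theta)$,*

$$\mathrm{err}_T(\Delta)\le(1+a)\sqrt{\frac K{\theta-1}}\;\theta^{-\Delta}\sum_{k=0}^T(aK)^k\cdot\mathrm{err}_T(0).$$

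*In particular:*

*(a) If $a<\pi/4$ and $1<\theta<\theta(a)$, then $\mathrm{err}_T(\Delta)\le C\theta^{-\Delta}\,\mathrm{err}_T(0)$, where $C$ depends only on $a$ and $\theta$.*

*(b) If $\pi/4<a<1$ and $0<\epsilon<1$, then depth $c(a)T+O_a(1+\ln(1/\epsilon))$ gives error at most $\epsilon\cdot\mathrm{err}_T(0)$.*

The convex case includes softplus and ELU. Since $K(\theta)<1+\theta$, Propositions 1 and 2 confirm Kaul's suggestion for ReLU. In the worst case, multiplicative corrections converge faster than additive ones, and over a larger range of norms.

**The energy**. A *column* is a sequence $f:\mathbb Z\to\mathbb R$ that equals a single constant $f_\infty$ outside a finite set. The index is the layer, and $f_\infty$ is the neuron's true value. Fix $\theta>1$, write $z=e^{\mathrm i\omega}$, and define

$$\hat f(z)=\sum_i\theta^i(f_i-f_\infty)z^i,\qquad E(f)=\frac1{2\pi}\int_0^{2\pi}|1-\theta z|\,|\hat f(z)|^2\,d\omega.$$

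Write $E(f,f')$ for the associated symmetric bilinear form. The factor $1-\theta z$ represents the difference between consecutive layers, so $E$ measures half a derivative along depth. It is also the energy of a weighted graph on the layers.

**Lemma 1.** *There are symmetric weights $w_{ij}\ge0$, with $\sum_{j\ne i}w_{ij}=K\theta^{2i}$, such that*

$$E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2.$$

The Fourier formula controls jumps between layers, and the graph formula controls splitting by sign. A ReLU correction errs only where a jump changes the sign, so the proof of the next lemma needs both.

The lemma also covers $\rho_\ell(u)=\ell u+(1-\ell)\max(u,0)$ for $-1\le\ell<1$. For this activation, Newton's rule takes slope $1$ when $v>0$ and slope $\ell$ otherwise.

**Lemma 2.** *For a column $f$, let $(\mathcal Ff)_i=F(f_i,f_{i-1})$. Under the hypotheses of Proposition 2,*

$$E(\mathcal Ff)\le K^2E(f).$$

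*For Newton's rule with $\rho_\ell$, the same holds with $K$ replaced by the root $G>1$ of $G-\ell/G=(1-\ell)K$.*

**Related Work**. Certifying an iteration with a frequency-weighted quadratic form follows Zames and Falb [1968] and Lessard et al. [2016]. The behavior of graph energies under splitting by sign is a basic property of Dirichlet forms [Beurling and Deny, 1958]. Our contribution is the choice of weight and the sharp inequality it satisfies.

## 4 Linear Depth Is Necessary Above π/4

Call $(\rho,g)$ *saturating* if $\rho$ is bounded and 1-Lipschitz, $g$ is continuous, $g(0)=1$, and $vg(v)$ is bounded. This includes the multiplicative and Newton rules for tanh. It also includes both rules for $\rho(v)=v/\sqrt{1+v^2}$, which is Kaul's running example.

**Proposition 3.** *Use the guess $u_t^{(0)}=u_0$. In each case below, there exist a state size $n$, a matrix $A$ equal to $a$ times an orthogonal matrix, an initial state, a bounded input sequence, and $\epsilon>0$ with the stated property. None of them depends on $T$ or $\Delta$.*

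*(a) Take the ReLU stack or any saturating pair. Let $\pi/4<a<1$ and $c<c(a)$. Then $\mathrm{err}_T(\Delta)\ge\epsilon$ for all large $T$ and all $1\le\Delta\le cT$.*

*(b) Take the ReLU stack. Let $0<a<\pi/4$ and $\theta'>\theta(a)$. Then $\sup_T\mathrm{err}_T(\Delta)\ge\epsilon\,(\theta')^{-\Delta}$ for all $\Delta\ge1$.*

Thus neither $\theta(a)$ nor $c(a)$ can be improved in Proposition 2.

**Amplifying errors**. Suppose that neuron $i$ outputs $-y_i<0$ in layer $i$, and zero in all other layers. Apply a matrix $O$. In layer $i$, neuron $j$ now receives its input minus $O_{ji}y_i$.

If this quantity is largest at $i=j-1$, we can choose the input so that neuron $j$ is barely on in layer $j-1$ and off in the others. Layer $j$ then linearizes with slope one, and its output is nearly

$$-(O_{jj}y_j-O_{j,j-1}y_{j-1}).$$

So the pattern reproduces itself, with contributions from two layers adding up. We need an isometry $O$ that makes these sums large and also puts every maximum in the right place.

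Fix $\theta>1$, and set $\beta=K'(\theta)$ and $\alpha=K(\theta)-\theta\beta$. Both are positive (Appendix A.1).

**Lemma 3.** *Let $y_0,\dots,y_s$ and $\lambda_0,\dots,\lambda_{s+1}$ be positive. There is an $(s+2)\times(s+1)$ matrix $O$ with orthonormal columns and the following properties. Put $\phi^j_i=O_{ji}y_i$ for $0\le i\le s$, and $\phi^j_i=0$ for all other integers $i$.*

*(i) For $1\le j\le s+1$, the sequence $\phi^j$ attains its minimum only at $i=j-1$. Also, $\phi^0_i>0$ for $0\le i\le s$.*

*(ii) The numbers $y'_j=\phi^j_j-\phi^j_{j-1}$ are positive, and*

$$\sum_{j=0}^{s+1}\lambda_jy'_j\ge\sum_{i=0}^s(\alpha\lambda_i+\beta\lambda_{i+1})\,y_i.$$

After $k$ such steps, an error moves up $m$ layers with gain at least about $\binom km\alpha^{k-m}\beta^m$. Since $\alpha+\beta\theta=K$, this matches the upper bound. Closing the steps into a ring gives an RNN of fixed size.

**Related Work**. Gonzalez et al. [2025] and Lu et al. [2026] show that stable dynamics give a well-conditioned least-squares problem for the trajectory. Lu et al. also damp Newton's method according to the Lyapunov exponent of the current guess. Proposition 3 identifies a different obstacle for the undamped method. For ReLU and tanh, every transition matrix of every layer in our examples has norm at most $a<1$. The Jacobi iteration converges on them at rate $a$, so the RNNs themselves are easy to parallelize. It is the Newton and multiplicative corrections that need linear depth.

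## 5 Sharp Thresholds for Equilibrium Equations

With constant input, the steady states of the layers are the iterates of the semismooth Newton method for

$$u=A\rho_\ell(u)+b.\tag{3}$$

For $\ell=0$, this is a ReLU equilibrium layer. For $\ell=-1$, it is the absolute value equation $u=A|u|+b$. Let $a_\ell$ be the root in $(0,1)$ of

$$\ell a^2+\tfrac4\pi(1-\ell)\,a=1.$$

In particular, $a_0=\pi/4$ and $a_{-1}=(4-\sqrt{16-\pi^2})/\pi=0.485\ldots$

**Proposition 4.** *Let $-1\le\ell<1$. If $\|A\|<a_\ell$, then Newton's method solves (3) in finitely many steps from every starting point. For every $a>a_\ell$, there is an instance with $\|A\|\le a$ on which it cycles, through iterates with no zero entries.*

For ReLU, the cycling matrix is a multiple of the $N\times N$ circulant with entries $\frac1N\cot\frac{(1-2(j-k))\pi}{2N}$. This is a periodic version of the discrete Hilbert transform of Titchmarsh [1926].

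**Related Work**. For absolute value equations, Mangasarian [2009] proves convergence when $\|A\|<1/4$, in our notation. Griewank et al. [2015] and Bello Cruz et al. [2016] obtain $1/3$, and the former also give cycling examples with cyclic matrices. For ReLU, Barrios et al. [2016] obtain $1/2$. These are the best earlier conditions we know that involve only the spectral norm.

## 6 Conclusion and Future Work

For ReLU RNNs, multiplicative stacks have depth independent of $T$ below norm $\pi/4$, and can need more than $T/2$ layers above it. We have not settled the behavior at the thresholds themselves. For tanh and the inverse square root activation, Propositions 1 and 3 only place the multiplicative and Newton thresholds in $[1/2,\pi/4]$.

Our lower bounds concern the worst case and say nothing about typical trained weights. They also assume that the stack shares the RNN's matrix, so they do not rule out shallower stacks with separately learned weights.

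## A Appendix

### A.1 Properties of $K$

Let $\theta>1$. On the unit circle, $|1-\theta z|=\theta\,|(1-z/\theta)^{1/2}|^2$. Parseval's identity gives

$$K(\theta)=\sum_{k\ge0}\binom{1/2}{k}^2\theta^{1-2k}.$$

Hence $K>\theta$ and $\alpha=K-\theta K'>0$. Differentiating the integral instead gives

$$\beta=\frac1{2\pi}\int_0^{2\pi}\frac{\theta-\cos\omega}{|1-\theta z|}\,d\omega>0,\qquad \alpha=\frac1{2\pi}\int_0^{2\pi}\frac{1-\theta\cos\omega}{|1-\theta z|}\,d\omega.\tag{4}$$

So $K$ increases from $4/\pi$ to infinity, and $\theta(a)$ is well defined.

Now let $\pi/4<a<1$. The ratio $\ln(aK)/\ln\theta$ tends to infinity as $\theta\downarrow1$. Since $\theta<K<\theta+1$, it tends to $1$ from below as $\theta\to\infty$. Its minimum $c(a)$ is therefore attained, and is less than $1$.

The identity $|1-\theta z|^2=(\theta-1)^2+\theta|1-z|^2$ gives $K\ge4\sqrt\theta/\pi$, so $c(a)>1/2$. At a minimizer, the derivative of the ratio vanishes, which means

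$$c(a)=\theta\beta/K.\tag{5}$$

Finally, $c(a)$ is concave as a function of $\ln a$, so it is continuous.

### A.2 Proof of Proposition 1

*Proof.* For scalars $u,v,x$, write $\rho(v)-\rho(x)=d\,(v-x)$ with $d\in[0,1]$. Then

$$F(u,v)-\rho(x)=g(v)(u-x)+(d-g(v))(v-x).$$

Both coefficients have magnitude at most $1$. Thus $\mathrm{err}_T(i)\le a\,\mathrm{err}_T(i)+a\,\mathrm{err}_T(i-1)$, which proves the inequality.

For the example, take $A=a$, $b_t=a-1$ and $u_0=-1$. The true value is $a-1$ for all $t\ge1$. The additive stack is

$$u^{(i)}_{t+1}=a\,u^{(i)}_t+a\max(-u^{(i-1)}_t,0)+a-1.$$

Put $\kappa=a/(1-a)$. By induction, all layers $i\ge1$ stay in $[-1,\kappa-1]$.

If $a<1/2$, this interval is negative. The limiting error of layer $i$, as $t\to\infty$, is then $-a(-\kappa)^{i-1}$.

If $a>1/2$, suppose layer $2j$ is nonnegative from some time on. From that time, layer $2j+1$ converges geometrically to $-1$, and layer $2j+2$ converges geometrically to $\kappa-1>0$. Their starting values are uniformly bounded. So after a further $\tau=\tau(a)$ steps, the former stays below $-1+a/2$ and the latter stays nonnegative. Layer $0$ is zero. By induction, every layer $\Delta\le2\lfloor T/\tau\rfloor$ has error at least $\min(a/2,1-a)$ at time $T$. $\square$

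### A.3 Proof of Lemma 1

*Proof.* Put $x=\theta(z+z^{-1})/(1+\theta^2)$. On the unit circle,

$$|1-\theta z|=\sqrt{1+\theta^2}\,\sqrt{1-x}=\sqrt{1+\theta^2}\,\Big(1-\sum_{m\ge1}d_mx^m\Big),$$

where $d_m>0$ and $\sum_m d_m=1$. Collecting powers of $z$ gives $K-\sum_{k\ne0}w_kz^k$, with $w_k=w_{-k}\ge0$.

The subtracted series has nonnegative coefficients. It can therefore also be rearranged at $z=\theta$, where $x=1$. This shows that $\sum_{k\ne0}w_k\theta^k=K$.

Set $w_{ij}=\theta^{i+j}w_{j-i}$, so that $\sum_{j\ne i}w_{ij}=K\theta^{2i}$. We may assume $f_\infty=0$. By Parseval's identity,

$$E(f)=K\sum_i\theta^{2i}f_i^2-\sum_{i\ne j}w_{ij}f_if_j=\sum_{i<j}w_{ij}(f_i-f_j)^2.\tag{6}$$

$\square$

### A.4 Proof of Lemma 2

*Proof.* We use three facts.

1. If columns $f,f'\ge0$ have disjoint supports, then $E(f,f')=-\sum_{i\ne j}w_{ij}f_if'_j\le0$. This follows from Lemma 1.
2. If $r\ge0$ has finite support, then $E(r)\le K\sum_i\theta^{2i}r_i^2$. This follows from (6).
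3. If $r$ has finite support and $f$ is a column, then $\sum_i\theta^{2i}r_i(f_i-f_{i-1})\le\sqrt{E(r)E(f)}$. Indeed, the left side is the mean of $\overline{\hat r}\,(1-\theta z)\hat f$ over the circle, so Cauchy–Schwarz applies with weight $|1-\theta z|$.

Given a column $f$, put $p_i=\mathbf 1[f_{i-1}>0]\,f_i$ and $q=f-p$. With $\gamma=\sqrt{1-K^{-2}}$, we claim that

$$E(p,q)\ge-\gamma\sqrt{E(p)E(q)}.\tag{7}$$

Split $p=p^+-p^-$ and $q=q^+-q^-$ into positive and negative parts. These four columns have disjoint supports.

If $q_i^+>0$, then $f_i>0\ge f_{i-1}$. So $q^+$ has finite support, and both $p^+$ and $q^+$ vanish at $i-1$. For any real $x$, the column $f'=q^++xp^+$ therefore satisfies $f'_i-f'_{i-1}=q^+_i$ on the support of $q^+$. Facts 2 and 3 give

$$E(q^+)\le K\sum_i\theta^{2i}q_i^+(f'_i-f'_{i-1})\le K\sqrt{E(q^+)E(f')}.$$

Thus the quadratic $x\mapsto E(q^++xp^+)-K^{-2}E(q^+)$ is nonnegative. Its discriminant gives

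$$|E(p^+,q^+)|\le\gamma\sqrt{E(p^+)E(q^+)}.$$

If $p_i^->0$, then $f_i<0<f_{i-1}$. The same argument, with $f'=p^-+xq^-$, gives the same inequality for $p^-$ and $q^-$.

By Fact 1,

$$E(p,q)\ge E(p^+,q^+)+E(p^-,q^-),\qquad E(p^+)+E(p^-)\le E(p),\qquad E(q^+)+E(q^-)\le E(q).$$

Cauchy–Schwarz now proves (7).

For $\rho_\ell$, we have $\mathcal Ff=p+\ell q$, so

$$G^2E(f)-E(\mathcal Ff)=(G^2-1)E(p)+2(G^2-\ell)E(p,q)+(G^2-\ell^2)E(q).$$

The definition of $G$ gives

$$(G^2-1)(G^2-\ell^2)=(G^2-\ell)^2-G^2(1-\ell)^2=\gamma^2(G^2-\ell)^2.$$

By (7) and the arithmetic–geometric mean inequality, $G^2E(f)-E(\mathcal Ff)\ge0$. For ReLU, $\ell=0$ and $G=K$.

Finally, let $\rho$ be convex and differentiable, with $0\le\rho'\le1$. On an interval $[x_0,x_1]$ containing the values of $f$,

$$\rho(x)=\text{const}+\rho'(x_0)\,x+\int_{x_0}^{x_1}\max(x-\xi,0)\,d\rho'(\xi).$$

The weights are nonnegative and total $\rho'(x_1)\le1$. Newton's map $\mathcal F$ depends linearly on $\rho$, and $E$ ignores added constants. The claim follows from the ReLU case, the bound $K\ge1$, and the triangle inequality for $\sqrt E$. $\square$

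### A.5 Proof of Proposition 2

*Proof.* Let $\eta=\mathrm{err}_T(0)$, and set $u^{(i)}_t=u_t$ for $i<0$. Each neuron then has a column at each time. Let $\Phi_t^2$ be the sum of their energies at time $t$:

$$\Phi_t^2=\sum_{i<j}w_{ij}\big\|u_t^{(i)}-u_t^{(j)}\big\|^2.$$

The recursion in (2) holds for all $i\ne0$. At $i=0$, it is violated by the vector

$$\big(u^{(0)}_{t+1}-u_{t+1}\big)-A\,\mathrm{diag}(g(u_t))\big(u_t^{(0)}-u_t\big),$$

whose norm is at most $(1+a)\eta$ for $t<T$. A unit change in layer $0$ alone has energy $K$. By Lemma 2 and the triangle inequality,

$$\Phi_{t+1}\le aK\,\Phi_t+(1+a)\sqrt K\,\eta.\tag{8}$$

Initially, $\Phi_0\le\sqrt K\eta$. Since $|1-\theta z|\ge\theta-1$, we also have

$$\Phi_t\ge\sqrt{\theta-1}\;\theta^\Delta\big\|u_t^{(\Delta)}-u_t\big\|.\tag{9}$$

Unrolling (8) and applying (9) proves the bound. In (a), the geometric series converges. In (b), choose the $\theta$ that attains $c(a)$, so that $aK=\theta^{c(a)}>1$. $\square$

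### A.6 Proof of Lemma 3

*Proof.* Let $D$ be the $(s+2)\times(s+1)$ difference matrix, with $(Df)_j=f_j-f_{j-1}$ and $f_{-1}=f_{s+1}=0$. Define

$$Z=\mathrm{diag}(\lambda)\,D\,\mathrm{diag}(y),\qquad W=Z^TZ,\qquad R=W^{1/2},\qquad O=ZR^{-1}.$$

The matrix $Z$ has full column rank, so $O$ has orthonormal columns.

We first find the signs of $R$. This is a form of the fact that square roots of M-matrices are M-matrices [Alefeld and Schneider, 1982]. The matrix $W$ is positive definite and tridiagonal, with negative entries next to the diagonal. So $(W+\tau I)^{-1}$ is entrywise positive for all $\tau\ge0$, by a Neumann series. Moreover,

$$R=\frac1\pi\int_0^\infty(W+\tau I)^{-1}W\,\frac{d\tau}{\sqrt\tau},\qquad (W+\tau I)^{-1}W=I-\tau(W+\tau I)^{-1}.$$

Hence all off-diagonal entries of $R$ are negative. Let $y^{-1}$ be the vector of reciprocals. The vector $Wy^{-1}=\lambda_0^2y_0e_0+\lambda_{s+1}^2y_se_s$ is nonnegative and nonzero. By the same integral, $Ry^{-1}$ is entrywise positive.

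Consequently, $L=\mathrm{diag}(y)^{-1}R\,\mathrm{diag}(y)^{-1}$ has negative off-diagonal entries and positive row sums. Add a vertex $*$, and extend $L$ symmetrically so that all row sums vanish. The result $\bar L$ is the Laplacian of a complete graph with positive weights.

Identify both indices $-1$ and $s+1$ with $*$, and put $\phi^j_*=0$. Row $j$ of the equation $OR=Z$ says that

$$\bar L\phi^j=\lambda_j(e_j-e_{j-1})$$

at the vertices $0,\dots,s$. Both sides sum to zero, so this also holds at $*$. In particular, $\phi^j$ is not constant. At any minimizer of a nonconstant function on this graph, the Laplacian is strictly negative. So the vertex $j-1$ is the only minimizer. This proves (i) and the positivity of $y'$.

For (ii), observe that $\sum_j\lambda_jy_j'=\mathrm{tr}(O^TZ)=\mathrm{tr}\,R$. This is the nuclear norm of $Z$, so it is at least $\mathrm{tr}(S^TZ)$ whenever $\|S\|\le1$.

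Let $\sigma_k$ be the Fourier coefficients of $(1-\theta z)/|1-\theta z|$, which are real, and take $S_{ji}=\sigma_{j-i}$. The symbol has modulus one, so $\|S\|\le1$. By (4), $\sigma_0=\alpha$ and $\sigma_1=-\beta$. Hence $\mathrm{tr}(S^TZ)=\sum_i(\alpha\lambda_i+\beta\lambda_{i+1})y_i$. $\square$

### A.7 Proof of Proposition 3

*Proof.* **Amplitudes**. Fix $\theta>1$ and put $\chi=\theta\beta/K\in(0,1)$. Take a large $k$, and let $m=\lfloor\chi k\rfloor$. For a small $\zeta>0$, define vectors $\lambda^s\in\mathbb R^{s+1}$ backward from $s=k$:

$$\lambda^k_j=\mathbf 1[j=m]+\zeta,\qquad \lambda^s_j=\alpha\lambda_j^{s+1}+\beta\lambda_{j+1}^{s+1}.$$

Start from $y^0=(1)$. For $s<k$, apply Lemma 3 to $(y^s,\lambda^{s+1})$, obtaining $O_s$ and $y^{s+1}$. Then

$$\langle\lambda^k,y^k\rangle\ge\lambda^0_0\ge\binom km\alpha^{k-m}\beta^m=K^k\theta^{-m}\binom km\chi^m(1-\chi)^{k-m}.$$

The binomial probability on the right is $e^{-o(k)}$. Entries of $O_s$ have magnitude at most $1$, so $\sum_jy^k_j\le2^k$. For small enough $\zeta$, it follows that

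$$\mu:=a^{k+1}y_m^k/\sqrt2\;\ge\;(aK)^k\,\theta^{-m}\,e^{-o(k)}.\tag{10}$$

We now choose $\theta$, $k$, and a number $\nu<\mu$.

- For (a), choose $a'\in(\pi/4,a)$ with $c(a')>c$, and let $\theta$ attain $c(a')$. By (5), $\chi=c(a')$ and $a'K=\theta^\chi$. So (10) gives $\mu\ge(a/a')^ke^{-o(k)}$. Fix $k$ with $\mu>1$ and $(m+1)/(k+1)>c$, and set $\nu=1$.
- For (b), let $\theta=\theta(a)$, so that $aK=1$. Fix $k$ large enough that $\nu=(\theta')^{-(m+1)}$ is less than $\mu$.

**The network**. There are blocks $0,\dots,k$, each with neurons $0,\dots,k+1$. For $s<k$, pad $O_s$ with zero rows and complete it to an orthogonal matrix $Q_s$ of order $k+2$. Let $Q_k$ be an orthogonal matrix whose row $0$ is $-(e_m+e_{k+1})^T/\sqrt2$. The matrix $A$ sends block $s$ to block $s+1$, modulo $k+1$, by $aQ_s$.

Call block $t-2$, modulo $k+1$, *active* at time $t$. Each active block depends only on the preceding one. We give the other blocks zero input and ignore them. Inputs to the active block are chosen in time order. The input to a neuron shifts its values in all layers $i\ge1$ equally, so it lets us prescribe the value in any one such layer.

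Let $v_0=1$ for ReLU, and $v_0=0$ for a saturating pair. Let $M$ be large. Call neuron $k+1$ of block $k$ the *seed*. Set $u_0$, and hence the guess, to $v_0$ at the seed and to $-M$ everywhere else.

Below, $O(1)$ is uniform in $M$, in the layer and in time. We use three properties of $F$.

- (F1) $F(u,v_0)=u+O(1)$.
- (F2) If $u,v=O(1)$, then $F(u,v)=O(1)$.
- (F3) If $v\le-c_1M$ and $|u|,|v|\le c_2M$, then $|F(u,v)|$ is bounded by a constant depending only on $\rho$, $g$ and $c_2/c_1$. For ReLU, it is zero.

Say that the active block $s$ *carries a pulse at level $l\ge2$* if, for every layer $i\ge1$, the output of neuron $j$ is

$$-Ma^s\,y^s_j\,\mathbf 1[i=l+j]+O(1),\tag{11}$$

where $y^s_j=0$ for $j>s$.

**Passing the pulse**. Suppose (11) holds with $s<k$. Let $\phi^j$ be the sequences given by Lemma 3 for $O_s$. For each neuron $j\le s+1$ of the next block, prescribe the value $v_0$ in layer $l+j-1$. Its value in layer $i\ge1$ is then

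$$-Ma^{s+1}\big(\phi^j_{i-l}-\phi^j_{j-1}\big)+O(1).$$

By (F1), its output in layer $l+j$ is $-Ma^{s+1}y_j^{s+1}+O(1)$.

Consider its output in any other layer $i$. If $i=1$, the guess is $-M$ and (F3) applies. If $i\ge2$, Lemma 3(i) shows that layer $i-1$ is negative and of order $M$, so (F3) applies again. The only exception is when $j=0$ and $i-1-l\notin[0,s]$. In that case $i-l\notin[0,s]$ too, because $i\ne l$, and (F2) applies.

Give zero input to the neurons $j>s+1$, which include the seed. Their rows of $Q_s$ vanish in columns $0,\dots,s$, so their values are $O(1)$. Their outputs are $O(1)$ by (F2) and (F3). Thus block $s+1$ carries a pulse at level $l$.

**Closing the ring**. Suppose block $k$ carries a pulse at level $l$, and put $i^*=l+m$. At the next time, neuron $0$ of block $0$ has values

$$b+\mu M\,\mathbf 1[i=i^*]+O(1),\qquad i\ge1,\tag{12}$$

where $b$ is its input. Give every other neuron of block $0$ the input $-(2^k+2)M$. Its values then lie in $[-(2^{k+1}+3)M,\,-M]$.

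For ReLU, choose $b$ so that layer $i^*+1$ has value $-\nu M$. Since $\nu<\mu$, only layer $i^*$ is positive. The output of the block is exactly $-\nu M$ at neuron $0$ in layer $i^*+1$, and zero elsewhere.

For a saturating pair, we have $\mu>1$. Fix $V>0$ with $\mu|g(-V)|\le1/2$. If we prescribe a value $v\in[-V,0]$ in layer $i^*$, then layer $i^*+1$ outputs

$$\rho(v)-g(v)\,(\mu M+O(1)),$$

where the $O(1)$ term does not depend on $v$. For large $M$, this is below $-M$ at $v=0$ and above $-M$ at $v=-V$. Choose $v$ so that it equals $-M$. The values in all layers $i\ge1$ other than $i^*$ lie in $[-2\mu M,-\mu M/2]$. So (F3) bounds all other outputs of the block by a constant $C_0$ that depends only on $\rho$, $g$, $k$ and $\mu$.

In particular, $C_0$ does not depend on the incoming $O(1)$ terms. We can therefore fix $C_0$ first, then the constants in (11) for $s=1,\dots,k$, and then $M$. These choices work for every trip around the ring.

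In both cases, block $0$ now carries a pulse at level $i^*+1=l+m+1$, scaled by $\nu$. In (a), $\nu=1$. In (b), $F(u,v)$ is linear in $u$ and depends on $v$ only through its sign. So the argument repeats with values and inputs scaled by $\nu$.

**Starting the pulse**. All layers agree at time $0$, so all layers $i\ge1$ agree at time $1$, when block $k$ is active. Prescribe the value $-Ma^ky_m^k$ at the seed, and $0$ at the other neurons of the block. By (F1), the seed outputs $-Ma^ky^k_m+O(1)$ in layer $1$. All other outputs are $O(1)$. Hence (12) holds at time $2$ with $i^*=1$, and the closing step creates a pulse at level $2$.

**The error**. Trip $r\ge0$ starts at time $2+r(k+1)$, at level $l=2+r(m+1)$, with scale $\nu^{r+1}$. All inputs are $O(M)$, so they are bounded.

All sufficiently deep layers are exact. At block $k$, (11) shows that each of the layers $l,\dots,l+m$ has an output that differs from theirs by at least $\epsilon'\nu^{r+1}$, for a fixed $\epsilon'>0$. Since $A/a$ is orthogonal, each of these layers has error at least $a\epsilon'\nu^{r+1}$ one step later. These ranges of layers cover every $\Delta\ge2$. Layer $1$ has nonzero error at time $2$, by (12).

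So, for some $\epsilon>0$, every layer $\Delta\ge1$ has error at least $\epsilon\,\nu^{\Delta/(m+1)}$ at some time

$$t\le\frac{k+1}{m+1}\,\Delta+k+3.$$

Our choices of $k$ and $\nu$ now give (a) and (b). $\square$

### A.8 Proof of Proposition 4

*Proof.* When $\|A\|<1$, Equation (3) has a unique solution $u^*$. The Newton iterates, defined by $u^{(i)}=AF(u^{(i)},u^{(i-1)})+b$, are also unique.

**Convergence**. Let $a=\|A\|<a_\ell$. As $\theta\downarrow1$, the constant $G$ of Lemma 2 tends to $1/a_\ell$. Fix $\theta>1$ with $aG<1$.

Fix $\Delta$, and run the recursion in (2) with constant input $b$ and constant guess $u^{(0)}$. Start layer $i$ at $u^{(i)}$ for $1\le i\le\Delta$, and at $u^*$ for $i>\Delta$. Layers $1,\dots,\Delta$ never move, and layers beyond $\Delta+t$ equal $u^*$ at time $t$.

The derivation of (8) did not use the initial values, so it applies with $aG$ in place of $aK$. Letting $t\to\infty$ and using (9) gives

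$$\|u^{(\Delta)}-u^*\|\le C\theta^{-\Delta}\|u^{(0)}-u^*\|,$$

with $C$ independent of $\Delta$. Each iterate is determined by the signs of its predecessor, so the iterates take finitely many values. They therefore reach $u^*$.

**Cycling**. For $N\ge3$, let $H$ be the circulant matrix with entries $H_{jk}=\eta_{j-k}$, where

$$\eta_m=\frac1N\sum_{r=1}^{N-1}\sin\frac{(1-2m)\pi r}N=\frac1N\cot\frac{(1-2m)\pi}{2N}.$$

Its eigenvalues are $0$ and $(1-z)/|1-z|$, where $z$ ranges over the $N$th roots of unity other than $1$. So $H$ is a normal contraction. The unique smallest $\eta_m$, with indices modulo $N$, is $\eta_1=-\eta_0$. Also, $2\eta_0\to4/\pi$ as $N\to\infty$.

For $0<\bar a<1$, take

$$A=\bar a\,(H+\ell\bar aI)(I+\ell\bar aH)^{-1}.$$

This is $\bar a$ times a disc automorphism applied to $H$, so $\|A\|\le\bar a$. Put $p^{(i)}=\mathbf 1[u^{(i-1)}>0]\circ u^{(i)}$. The Newton equation is $u^{(i)}=A(\ell u^{(i)}+(1-\ell)p^{(i)})+b$, which rearranges to

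$$u^{(i)}=\kappa\,(H+\ell\bar aI)\,p^{(i)}+b',\qquad \kappa=\frac{(1-\ell)\bar a}{1-\ell^2\bar a^2},\qquad b'=(I-\ell A)^{-1}b.$$

Choose $b$ so that every entry of $b'$ is $\kappa(\eta_0+\ell\bar a)-1$. With indices modulo $N$, consider

$$u^{(i)}=b'-\kappa(H+\ell\bar aI)e_i.$$

Entry $i$ of this vector is $-1$. Entry $i+1$ is

$$\xi=\frac{\ell\bar a^2+2\eta_0(1-\ell)\bar a-1}{1-\ell^2\bar a^2}.$$

Every other entry $j$ is $\xi-\kappa(\eta_0+\eta_{j-i})$, where $\eta_0+\eta_{j-i}>0$.

For large $N$, the numerator of $\xi$ crosses zero from below at a value of $\bar a$ close to $a_\ell$. Take $\bar a\le a$ slightly above this value. Then entry $i+1$ of $u^{(i)}$ is positive, and all other entries are negative. Hence $p^{(i)}=-e_i$, so these vectors satisfy the Newton equation. They form a cycle of length $N$. $\square$
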